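\documentclass[10pt, a4paper, reqno]{amsart}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Corollary}{Corollary}
\newtheorem{Remark}{Remark}
\newtheorem{Example}{Example}
\newtheorem{Definition}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Q}{\mathbb Q}
\newcommand{\T}{\mathbb T}


\title[The gap between left invertibility and left D-invertibility]
{The worst-case gap between left invertibility and left
D-invertibility of output-quantized linear systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A linear system with finitely many inputs and uniformly quantized
outputs can be left invertible without being left D-invertible, a
stronger property which involves only differences of states. We ask
how much the quantizer must be refined before the first property
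forces the second, for all input matrices and alphabets. For
observable systems with more states than outputs, we show that the
critical rate is exactly a Diophantine constant of the free response.
No refinement is needed precisely when the rows of the infinite
observability matrix are linearly independent over $\Q$. For such
systems with one output and a rational dynamic matrix of size $d$
there is a dichotomy: if every eigenvalue is zero or a root of unity
no refinement suffices, and otherwise a factor $O(\log^7 d)$ does.
The main step is an avoidance theorem for real linear recurrences. If
the $s$ characteristic roots outside the unit circle have product of
modulus at least $e^h$, with $0<h\le1$, then some solution stays at
distance at least $ch/\log^4(2s/h)$, modulo one, from any prescribed
sequence. Here $c>0$ is absolute, and the bound is optimal up to the
logarithmic factor.
\end{abstract}

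\maketitle

\section{Introduction}

A control system is left invertible when its input can be read off
from its output. We consider this property for discrete-time linear
systems whose input takes finitely many values and whose output passes
through a uniform quantizer.

Dubbini, Piccoli and Bicchi \cite{DPB} compared it with left
D-invertibility. The latter requires different inputs to drive the
measured coordinates a full quantization step apart, and not merely
into different cells. They gave a test for it, under generic
hypotheses, and proved that the two notions agree when the entries of
the dynamic matrix are algebraically independent. This condition
excludes every rational matrix. For scalar systems, Dubbini, Monge and
Bicchi \cite{DMB} bounded the difference between the two notions by a
density constant of the powers of the gain. Dubbini and Monge
\cite{DM} estimated that constant through the Mahler measure, with a
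loss exponential in the degree. Their upper bound is trivial for
algebraic units whose conjugates lie in $1/2\le|z|\le2$.

We ask the following question. Fix the dynamics and the sensors, and
suppose that a system is left invertible with quantization step $1$.
At which step $\delta$ is it certain to be left D-invertible, whatever
its input matrix and alphabet? Equivalently, how much resolution can
be gained from the position of the cell boundaries?

For observable systems with more states than outputs, Theorem
\ref{Th gap} gives the exact answer. It is a number
$\kappa(A)\in[0,1]$, which measures how far a free response can be
kept from an arbitrary sequence modulo one. That the rate $\kappa(A)$
suffices follows from the translation argument of \cite{DPB,DMB}. The
new part is that no larger rate does. As a consequence, the algebraic
independence of \cite{DPB} is replaced, for these systems, by a
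necessary and sufficient condition (Corollary \ref{Cor criterion}).

We then estimate $\kappa(A)$ for observable systems with one output
and algebraic eigenvalues. Let $D$ and $M$ be the degree and the
Mahler measure of the minimal integer polynomial of $A$. Theorem
\ref{Th one output} shows that $\kappa(A)=0$ if $M=1$, and otherwise
that $\kappa(A)$ equals $\min\{1,\log M\}$ up to a power of $\log 2D$.
In particular $\kappa(A)$ is either zero or at least $c/\log^7(2D)$. A
positive lower bound independent of $D$ would imply Lehmer's
conjecture.

The main tool is Theorem \ref{Th avoid}, on linear recurrences modulo
one. The closest earlier results concern lacunary sequences. If
$t_{k+1}/t_k\ge1+h$ with $h$ small, some real multiple of $(t_k)$
stays at distance $ch/\log(1/h)$ from the integers \cite{PS}, or from
any prescribed sequence modulo one \cite{Dub}. See \cite{BFK} for
lacunary sequences of matrices. Applied to a recurrence, these results
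use only the largest root, which for an algebraic unit of degree $D$
can have modulus $1+O(1/D)$. Theorem \ref{Th avoid} replaces the
largest root by the product of all the expanding roots. Its proof
minimizes a discounted cost and compares the minimizer with two
opposite perturbations, an idea that goes back to Bang's solution of
the plank problem \cite{Bang}. The perturbations come from a sublevel
set of a Blaschke product.

Section 2 explains the question on a scalar system. Section 3 fixes
the definitions and section 4 collects the results that we quote. The
exact gap is stated in section 5, and systems with one output are
treated in section 6. Section 7 gives examples, one of which disproves
a conjecture of \cite{DM}, and section 8 lists what remains open. The
two long proofs are in the Appendix. Section 9 is an index of
notations.

\section{An illustrative example}

Take the system
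\[x(k+1)=ax(k)+u(k),\qquad y(k)=\lfloor x(k)\rfloor,\]
and two orbits which stay at distance less than $\delta$ for
$0\le k<N$. They give the same outputs if their midpoint $m(k)$ is
always at distance at least $\delta/2$ from $\Z$. Adding $\xi$ to both
initial states does not change their difference, and adds $a^k\xi$ to
the midpoint. So we look for $\xi$ such that
\begin{equation}\label{eq illus}
\operatorname{dist}\big(a^k\xi+m(k),\Z\big)\ge\delta/2,\qquad 0\le k<N.
\end{equation}
The values of $\delta$ for which this is possible, for all $N$ and all
sequences $m$, depend on the arithmetic of $a$.

\begin{itemize}
\item If $a$ is transcendental, Kronecker's theorem allows every
$\delta<1$.

\item If $a=3$, choose the fractional parts of $a^k\xi$ backwards in
time. Each step offers three values, $1/3$ apart, so $\delta=2/3$ is
possible.

\item If $a=1$, no $\delta>0$ is possible, because a constant cannot
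avoid a sequence which is dense modulo one.

\item If $a$ is an algebraic integer, the numbers $a^k\xi$ can
approximate modulo one any solution of the recurrence given by the
minimal polynomial of $a$, for $k<N$. Thus all the conjugates of $a$
can be used. When they are all near the unit circle, each of them
alone is of little help.
\end{itemize}

Two problems arise. The first is whether the failure of
(\ref{eq illus}) for an artificial sequence $m$ can be turned into a
left invertible system, although the inputs of a system may be applied
in any order. The second is how to use many slowly growing modes at
once. They are the subjects of sections 5 and 6.

\section{Basic setting}

We write $\T=\R/\Z$. The distance from a real number $t$ to $\Z$ is
$\|t\|$, and $|\cdot|_\infty$ is the maximum norm. Logarithms are
natural. As in \cite{DPB}, the quantizer is normalized to have rate
$1$, and the system is
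\begin{equation}\label{system}
\left\{\begin{array}{l}
x(k+1)=Ax(k)+Bu(k)\\
y(k)=\lfloor Cx(k)\rfloor.
\end{array}\right.
\end{equation}
Here $A\in\R^{d\times d}$, $B\in\R^{d\times m}$, the matrix $C$ is the
projection of $\R^d$ on the first $p$ coordinates, and $u(k)$ belongs
to a finite alphabet $\mathcal U\subset\R^m$. Initial states are
arbitrary. The system is \emph{observable} if
$\bigcap_{k\ge0}\ker CA^k=\{0\}$. Given two orbits $x,x'$, with inputs
$u,u'$ and outputs $y,y'$, we put $z=x-x'$.

\begin{Definition}\label{Def ULI}
The system (\ref{system}) is uniformly left invertible (ULI), in $k$
steps and with waiting time $l$, if any two orbits satisfy
\[y(j)=y'(j)\ \text{ for }0\le j\le l+k\quad\Longrightarrow\quad
u(l)=u'(l).\]
It is ULI if this holds for some $k,l$. $\diamondsuit$
\end{Definition}

\begin{Definition}\label{Def ULDI}
Let $\delta>0$. The system (\ref{system}) is uniformly left
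D-invertible (ULDI) at rate $\delta$, in $k$ steps and with waiting
time $l$, if any two orbits satisfy
\[|Cz(j)|_\infty<\delta\ \text{ for }0\le j\le l+k\quad
\Longrightarrow\quad u(l)=u'(l).\]
It is ULDI at rate $\delta$ if this holds for some $k,l$.
$\diamondsuit$
\end{Definition}

\begin{Remark}
By time invariance, the same implications hold at every instant after
$l$. ULDI at rate $1$ is the property studied in \cite{DPB}, and it
implies ULI. We let the observer use the outputs from time $0$, as the
arguments of \cite{DPB} on orbits of the doubled system do. Some
output preceding the input has to be used: if $A$ is invertible, two
different inputs can lead from suitable states to the same state.
$\diamondsuit$
\end{Remark}

\section{Background: integer relations and Mahler measure}

We use Kronecker's theorem in the following form \cite{Cas}.

\begin{Theorem}\label{Th Kron}
The closure in $\T^n$ of a linear subspace $W\subset\R^n$ consists of
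the points $x$ such that $\langle r,x\rangle=0$ in $\T$ for every
$r\in\Z^n$ orthogonal to $W$. $\diamondsuit$
\end{Theorem}

Let $P(z)=\sum_{i=0}^Da_iz^i=a_D\prod_j(z-\alpha_j)$ be a primitive
integer polynomial. Its Mahler measure is
$M(P)=|a_D|\prod_j\max\{1,|\alpha_j|\}$. By another theorem of
Kronecker, $M(P)=1$ exactly when every root is zero or a root of
unity. Put
\[\mathcal X_N(P)=\Big\{x\in\T^N:\ \sum_{i=0}^Da_ix_{k+i}=0\ \text{ for }
0\le k<N-D\Big\}.\]

\begin{Theorem}\label{Th DM}\cite[Theorem 2]{DM}
If $0<\epsilon<1/M(P)$ and $N$ is large, there is $v\in\T^N$ such that
$\max_k\|x_k-v_k\|>\epsilon/2$ for every $x\in\mathcal X_N(P)$.
$\diamondsuit$
\end{Theorem}

In \cite{DM} it is assumed that $P(0)\ne0$. A factor $z^a$ only adds
$a$ free coordinates, and the case of a monomial is immediate.

\begin{Theorem}\label{Th Dob}\cite{Dob}
There is an absolute constant $c_0>0$ such that every monic integer
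polynomial $P$ of degree $D$ with $M(P)>1$ satisfies
$\log M(P)\ge c_0/\log^3(2D)$. $\diamondsuit$
\end{Theorem}

Lehmer's conjecture asserts that $\log M(P)$ is in fact bounded below
by a positive absolute constant.

\section{Clearance and D-invertibility}

\begin{Definition}\label{Def kappa}
The clearance of the system (\ref{system}) is
\[\kappa(A)=2\ \inf_{N\ge1}\ \inf_{w(0),\ldots,w(N-1)\in\R^p}\
\sup_{\xi\in\R^d}\ \min_{\substack{0\le j<N\\ 1\le i\le p}}
\big\|\big(CA^j\xi-w(j)\big)_i\big\|.\]
It lies in $[0,1]$ and depends only on $A$ and $p$. $\diamondsuit$
\end{Definition}

\begin{Theorem}\label{Th gap}
Let $\delta>0$.
\begin{itemize}
\item[(i)] Suppose that $\delta\le\kappa(A)$. For every $B$ and
$\mathcal U$, if the system (\ref{system}) is ULI, then it is ULDI at
rate $\delta$, with the same number of steps and waiting time.
\item[(ii)] Suppose that $\delta>\kappa(A)$, that the system is
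observable, and that $p<d$. Then there is a finite alphabet
$\mathcal U\subset\R^d$ such that, with $B=I$, the system is ULI with
waiting time $0$ but is not ULDI at rate $\delta$.
\end{itemize}
\end{Theorem}

\emph{Proof:} Part (i) is the argument of section 2; for $d=1$ compare
\cite[Theorem 3]{DMB}. Suppose that $u(l)\ne u'(l)$ and that
$\theta=\max_{j\le l+k}|Cz(j)|_\infty$ is less than $\delta$. Put
$w(j)=-C(x(j)+x'(j))/2$. Since $\theta<\kappa(A)$, there is $\xi$ such
that every coordinate of $CA^j\xi-w(j)$, for $j\le l+k$, is at
distance more than $\theta/2$ from $\Z$. Add $\xi$ to both initial
states. For each coordinate and each $j\le l+k$, the segment between
the two measured values now contains no integer. So the outputs agree
up to time $l+k$, and Definition \ref{Def ULI} fails for this $k$ and
$l$.

Part (ii) is proved in the Appendix. $\diamondsuit$

\begin{Corollary}\label{Cor criterion}
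Suppose that the system (\ref{system}) is observable and $p<d$. The
following are equivalent:
\begin{itemize}
\item[(a)] for every $B$ and $\mathcal U$, the system is ULI if and
only if it is ULDI at rate $1$;
\item[(b)] $\kappa(A)=1$;
\item[(c)] the rows of $C,CA,CA^2,\ldots$ are linearly independent
over $\Q$.
\end{itemize}
If $p=1$, they hold exactly when $A$ has a transcendental eigenvalue.
\end{Corollary}

\emph{Proof:} Theorem \ref{Th gap} with $\delta=1$ gives the
equivalence of (a) and (b). If (c) holds, the vectors
$(CA^j\xi)_{j<N}$ are dense in $\T^{pN}$ by Theorem \ref{Th Kron}, so
(b) holds.

If (c) fails, some nonzero $r\in\Z^{pN}$ is orthogonal to all these
vectors. Choose $v\in\R^{pN}$ with $\langle r,v\rangle=1/2$. For every
$\xi$, some coordinate of $(CA^j\xi)_{j<N}-v$ is at distance at least
$1/(2|r|_1)$ from $\Z$, where $|r|_1$ is the sum of the moduli of the
entries. Taking $w=v-(1/2,\ldots,1/2)$ gives $\kappa(A)\le1-1/|r|_1$.

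Let $p=1$ and $F\in\Q[z]$. If $CF(A)=0$, then $CA^jF(A)=0$ for all
$j$, so $F(A)=0$ by observability. A nonzero such $F$ exists exactly
when all eigenvalues of $A$ are algebraic. $\diamondsuit$

\begin{Remark}
The implication from (c) to (a) uses only Theorem \ref{Th gap}(i), so
it holds for every system. It contains the equivalence in
\cite[Theorem 6]{DPB}, because algebraically independent entries imply
(c) by \cite[Proposition 3]{DPB}. Part (ii) is a worst-case statement:
it does not assert that the rate $\kappa(A)$ is sharp for a prescribed
matrix $B$, or when $p=d$. $\diamondsuit$
\end{Remark}

\section{Output-quantized linear systems with one output}

We begin with the statement on recurrences, which involves no
arithmetic hypothesis. A \emph{solution} of a real polynomial
$F(z)=\sum_if_iz^i$ is a real sequence $(y_k)_{k\ge0}$ such that
$\sum_if_iy_{k+i}=0$ for all $k\ge0$.

\begin{Theorem}\label{Th avoid}
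There is an absolute constant $c>0$ with the following property. Let
$\alpha_1,\ldots,\alpha_s$, with $s\ge1$, be the roots of modulus
greater than $1$ of a nonzero real polynomial $F$, counted with
multiplicity. Put $H=\sum_j\log|\alpha_j|$, and let
$0<h\le\min\{1,H\}$. For every real sequence $(w_k)_{k\ge0}$ there is
a solution $y$ of $F$ such that
\[\|y_k-w_k\|\ \ge\ \frac{c\,h}{\log^4(2s/h)}\qquad
\text{for all }k\ge0.\]
\end{Theorem}

\emph{Proof:} See Appendix. $\diamondsuit$

\begin{Remark}\label{Rem optimal}
For no $F$ can the right side be replaced by a number
$\beta>(1-e^{-H})/2$. In particular it cannot exceed $H/2$. Indeed, by
the entropy formula for linear maps \cite{Bow}, the solutions with
initial data in a given ball can be approximated within $\eta$, for
$k<n$, by $e^{nH+o(n)}$ sequences. Take the $w_k$ independent and
uniform in $[0,1]$, and $\beta\le1/2$. Each approximating sequence
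stays at distance at least $\beta-\eta$ from $w$ with probability
$(1-2\beta+2\eta)^n$. For small $\eta$ the product of these two
quantities tends to zero. So, almost surely, no solution stays at
distance $\beta$ from $w$. $\diamondsuit$
\end{Remark}

Now let $p=1$, and suppose that the system is observable and that all
eigenvalues of $A$ are algebraic. Let $P$ be the primitive integer
polynomial of least degree with $P(A)=0$ and with positive leading
coefficient $a_D$. Its roots are the eigenvalues of $A$ and their
conjugates. If $A$ is rational, $P$ is a multiple of the
characteristic polynomial and $D=d$.

\begin{Theorem}\label{Th one output}
Under these hypotheses, put $M=M(P)$ and $h=\min\{1,\log M\}$. Then
\begin{equation}\label{eq easy bounds}
1-\frac1{a_D}\ \le\ \kappa(A)\ \le\ 1-\frac1M\ \le\ h.
\end{equation}
If $M>1$, then also
\begin{equation}\label{eq main bound}
\kappa(A)\ \ge\ \frac{c_1h}{\log^4(2D/h)}\qquad\text{and}\qquad
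\kappa(A)\ \ge\ \frac{c_2\,h}{\log^4(2D)}\ \ge\ \frac{c_3}{\log^7(2D)},
\end{equation}
where $c_1,c_2,c_3$ are positive absolute constants.
\end{Theorem}

\emph{Proof:} By the last paragraph of the proof of Corollary
\ref{Cor criterion} and Gauss's lemma, the integer relations among the
rows $CA^j$ are the multiples of $P$ in $\Z[z]$. By Theorem
\ref{Th Kron}, the vectors $(CA^j\xi)_{j<N}$ are dense in
$\mathcal X_N(P)$. Therefore
\begin{equation}\label{eq kappa P}
\kappa(A)=2\,\inf_{N,w}\ \max_{x\in\mathcal X_N(P)}\
\min_{k<N}\|x_k-w_k\|.
\end{equation}

The bounds (\ref{eq easy bounds}) are those of \cite{DMB,DM}. The
coordinates of a point of $\mathcal X_N(P)$ can be chosen one after
the other. The first $D$ are free, and each later one ranges over a
coset of $a_D^{-1}\Z/\Z$. So each $x_k$ can be put within $1/(2a_D)$
of $w_k+1/2$, which gives the lower bound. The upper bound follows
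from Theorem \ref{Th DM}, with $w_k=v_k-1/2$.

Suppose that $M>1$. If $a_D\ge2$, then $\kappa(A)\ge1/2$ and
$h\ge\log2$, so (\ref{eq main bound}) holds with small enough
constants. If $a_D=1$, apply Theorem \ref{Th avoid} to $F=P$, for
which $H=\log M$ and $s\le D$. A real solution of $P$ reduces modulo
one to a point of every $\mathcal X_N(P)$. Thus (\ref{eq kappa P})
gives the first inequality of (\ref{eq main bound}). By Theorem
\ref{Th Dob}, $1/h=O(\log^3(2D))$, and so
$\log(2D/h)=O(\log(2D))$. The other two inequalities follow.
$\diamondsuit$

\begin{Corollary}\label{Cor dichotomy}
Suppose that the system (\ref{system}) is observable, that $p=1$, and
that $A\in\Q^{d\times d}$ with $d\ge2$.
\begin{itemize}
\item If some eigenvalue of $A$ is neither zero nor a root of unity,
then, for every $B$ and $\mathcal U$, ULI implies ULDI at rate
$c_3/\log^7(2d)$, with the same number of steps and waiting time.
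\item Otherwise, for every $\delta>0$ there is a finite alphabet for
which, with $B=I$, the system is ULI but not ULDI at rate $\delta$.
\end{itemize}
\end{Corollary}

\emph{Proof:} Combine Theorems \ref{Th gap} and \ref{Th one output}.
$\diamondsuit$

\begin{Remark}
Theorem \ref{Th one output} also covers $d=1$. If $a\ne0,\pm1$ is a
real algebraic number of degree $D$, it shows that (\ref{eq illus})
has a solution for every $N$, every sequence $m$ and every
$\delta<c_3/\log^7(2D)$. $\diamondsuit$
\end{Remark}

\section{Examples}

\begin{Example}
Consider an observable system with $p=1$, whose matrix $A$ is rational
and has no eigenvalue outside the closed unit disc. Then $M=a_D$, and
(\ref{eq easy bounds}) gives $\kappa(A)=1-1/a_D$. For
\[A=\begin{pmatrix}1/2&1\\0&1/3\end{pmatrix}\]
we have $P=6z^2-5z+1$. So ULI always implies ULDI at rate $5/6$, and
this rate cannot be increased. For the double integrator
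\[A=\begin{pmatrix}1&1\\0&1\end{pmatrix}\]
we have $\kappa(A)=0$, and no positive rate works for all inputs.
$\diamondsuit$
\end{Example}

The next example shows that the clearance is not always $1-1/M$.

\begin{Example}
Let $p=1$ and
\[A=\begin{pmatrix}0&1\\-1&4\end{pmatrix},\qquad P=z^2-4z+1,\qquad
M=2+\sqrt3.\]
We claim that $\epsilon=1-\kappa(A)$ is at least $1/\sqrt{12}$, which
exceeds $1/M$. Suppose that $\epsilon<1/\sqrt{12}$. By
(\ref{eq kappa P}), every point of $\T^N$ is within $\epsilon/2$ of
$\mathcal X_N(P)$. Choose a two-sided sequence $v$ for which
$v_{k-1}-4v_k+v_{k+1}$ is $1/2$ at $k=0$ and zero elsewhere.
Approximating it on growing windows and passing to a limit, we obtain
$(e_k)_{k\in\Z}$ with $|e_k|\le\epsilon/2$ and
\[e_{k-1}-4e_k+e_{k+1}\equiv v_{k-1}-4v_k+v_{k+1}\pmod1.\]
The left side has modulus at most $3\epsilon<1$. Hence it equals
$\pm1/2$ at $k=0$ and zero elsewhere. The only bounded solution is
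$e_k=\mp(2-\sqrt3)^{|k|}/(2\sqrt{12})$, and then $|e_0|>\epsilon/2$, a
contradiction.

Conjecture 1 of \cite{DM} states that every point of $\T^N$ is within
$1/(2M(P))$ of $\mathcal X_N(P)$, for every $N$. It is therefore
false. $\diamondsuit$
\end{Example}

\begin{Example}
Let $a$ be transcendental, $d=p+1$, and
\[A(x_1,\ldots,x_d)=(x_d,\ldots,x_d,ax_d).\]
The system is observable. At each time $j\ge1$, all $p$ coordinates of
$CA^j\xi$ equal $a^{j-1}\xi_d$. By Theorem \ref{Th Kron} these values
can be prescribed independently modulo one, to any precision. Any $p$
points of $\T$ leave a gap of length at least $1/p$, and equally
spaced points leave no larger gap. Hence $\kappa(A)=1/p$. With several
outputs, then, a transcendental eigenvalue does not make the two
notions of invertibility agree. $\diamondsuit$
\end{Example}

\section{Conclusions}

For observable systems with $p<d$, the clearance is the largest rate
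at which left invertibility guarantees left D-invertibility for all
input matrices and alphabets (Theorem \ref{Th gap}). With one output
it equals $1$ if $A$ has a transcendental eigenvalue. Otherwise it is
determined by the Mahler measure up to a factor $O(\log^4(2D))$
(Theorem \ref{Th one output}).

We have not shown that this factor is needed. If the rate in the first
part of Corollary \ref{Cor dichotomy} could be taken independent of
$d$, then Theorem \ref{Th gap}(ii) and (\ref{eq easy bounds}), applied
to companion matrices, would prove Lehmer's conjecture. The
corresponding remark on density modulo one is made in \cite{DM}. The
converse implication would follow from a version of Theorem
\ref{Th avoid} whose bound depends on $h$ alone, and this remains
open. So do the analogue of Theorem \ref{Th one output} for several
outputs, and the exact gap for a prescribed input matrix.

\section*{Appendix}

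\subsection*{Proof of Theorem \ref{Th gap}(ii)}

Fix $\theta$ with $\kappa(A)<\theta<\delta$. By Definition
\ref{Def kappa} there are $N$ and $w(0),\ldots,w(N-1)$ such that
\begin{equation}\label{eq obstacle}
\min_{j<N,\ i\le p}\big\|\big(CA^j\xi-w(j)\big)_i\big\|<\theta/2
\qquad\text{for every }\xi\in\R^d.
\end{equation}
Extend $w$ with period $N$. We shall build an alphabet for which two
orbits with different initial inputs can stay close only by following
one prescribed cycle. Along that cycle (\ref{eq obstacle}) will put
them in different cells. The first lemma prevents the unknown initial
difference from bringing the orbits closer than $\theta$ throughout
the cycle.

\begin{Lemma}\label{Lem signs}
There are $b\ge2$ and vectors $\omega(j)\in\{-1,1\}^p$, for
$0\le j<bN$, with the following property. For every $\zeta\in\R^d$
there is an integer $0\le a<b$ such that
\[\omega_i(j)\,(CA^j\zeta)_i\ge0\qquad\text{for }aN\le j<(a+1)N,\
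1\le i\le p.\]
\end{Lemma}

\emph{Proof:} As $\zeta$ varies, the $pbN$ linear forms
$(CA^j\zeta)_i$ take at most $(2pbN+1)^d$ sign patterns, zero being
counted as a sign. This is the usual bound on the number of faces of a
hyperplane arrangement. Choose the signs $\omega_i(j)$ independently
and uniformly. For a given pattern, the probability that no $a$ works
is at most $(1-2^{-pN})^b$. For large $b$ the sum over all patterns is
less than $1$. $\diamondsuit$\\

Let $\nu$ be the least integer with $\bigcap_{k<\nu}\ker CA^k=\{0\}$.
Since $p<d$, we have $\nu\ge2$. Choose $f\ne0$ such that
\begin{equation}\label{eq hidden}
CA^kf=0\qquad\text{for }0\le k\le\nu-2.
\end{equation}

\begin{Lemma}\label{Lem tags}
For each $R>0$ there is $K>0$, depending only on $A,p,f,R$, with the
following property. Suppose that
\[z(k+1)=Az(k)+g(k)+\phi(k)f-\psi(k)Af,\qquad0\le k<n,\]
where $\phi(k),\psi(k)\in\R$ and $|g(k)|_\infty\le R$. If
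$|Cz(k)|_\infty\le1$ for $0\le k\le n$, then
\[|\phi(k)-\psi(k+1)|<K\qquad\text{for }0\le k<n-\nu.\]
\end{Lemma}

\emph{Proof:} For $k<n$ put $\tilde z(k)=z(k)-\psi(k)f$. Then
$C\tilde z=Cz$ and, for $k+1<n$,
\begin{equation}\label{eq ztilde}
\tilde z(k+1)=A\tilde z(k)+g(k)+\big(\phi(k)-\psi(k+1)\big)f.
\end{equation}
By (\ref{eq hidden}), for $0\le i<\nu$ and $k\le n-\nu$,
\[C\tilde z(k+i)=CA^i\tilde z(k)+\sum_{j=0}^{i-1}CA^{i-1-j}g(k+j).\]
So the vectors $CA^i\tilde z(k)$, $i<\nu$, are bounded in terms of $A$
and $R$. They determine $\tilde z(k)$, which is therefore bounded too.
Now use (\ref{eq ztilde}) and $f\ne0$. $\diamondsuit$\\

\emph{The alphabet.} Put $L=bN$, and read the indices of
$\omega,T,S,\Delta,q$ below modulo $L$. Take $K$ from Lemma
\ref{Lem tags}, with $R=2+\theta(1+|A|_\infty)$, where $|A|_\infty$ is
the operator norm. For $0\le j<L$ put
\[T_j=K(j+1),\qquad S_j=3KLj,\qquad
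\Delta_j=\theta\,C^{T}\omega(j)+T_jf.\]
Since $CC^T=I$, we can successively choose
$q_0,\ldots,q_{L-1}\in[0,1[^p$ so that the sequence
\[\bar x(0)=-C^Tw(0),\qquad \bar x(j+1)=A\bar x(j)+C^Tq_j+S_jf\]
satisfies $C\bar x(j)\equiv-w(j)$ modulo $\Z^p$ for $0\le j\le L$. The
alphabet consists of the vectors
\[u_{j,\varepsilon}=C^Tq_j+S_jf+\frac\varepsilon2
\big(\Delta_{j+1}-A\Delta_j\big),\qquad 0\le j<L,\quad
\varepsilon=\pm1.\]
Each of them is the sum of a vector of norm at most $R/2$ and of
\begin{equation}\label{eq letter}
\Big(S_j+\frac\varepsilon2T_{j+1}\Big)f-\frac\varepsilon2T_j\,Af.
\end{equation}

\emph{The system is not ULDI at rate $\delta$.} We have
$u_{j,1}\ne u_{j,-1}$ for every $j$. Otherwise Lemma \ref{Lem tags}
would apply to $z=0$, with $\phi=T_{j+1}$ and $\psi=T_j$, and would
give $|T_{j+1}-T_j|<K$. Now take $u(k)=u_{k,1}$, $u'(k)=u_{k,-1}$ and
$z(0)=\Delta_0$. The inputs differ at every instant, while
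$z(k)=\Delta_k$ and $|Cz(k)|_\infty=\theta<\delta$ for all $k$.\\

\emph{The system is ULI.} Let $n=2L+\nu$. Suppose that two orbits have
the same outputs for $0\le k\le n$, and that $u(0)\ne u'(0)$. Write
$u(k)=u_{j_k,\varepsilon_k}$ and $u'(k)=u_{j'_k,\varepsilon'_k}$. By
(\ref{eq letter}) and Lemma \ref{Lem tags}, for $0\le k<2L$ the number
\[S_{j_k}-S_{j'_k}+\tfrac12\big(\varepsilon_kT_{j_k+1}
-\varepsilon'_kT_{j'_k+1}-\varepsilon_{k+1}T_{j_{k+1}}
+\varepsilon'_{k+1}T_{j'_{k+1}}\big)\]
has modulus less than $K$. The terms containing $T$ contribute at most
$2KL$, and distinct values of $S$ differ by at least $3KL$. Hence
$j_k=j'_k$ for $k<2L$.

Put $\eta_k=(\varepsilon_k-\varepsilon'_k)/2\in\{0,\pm1\}$. For
$k+1<2L$ the displayed number is
$\eta_kT_{j_k+1}-\eta_{k+1}T_{j_{k+1}}$. It is an integer multiple of
$K$, so it vanishes. We have $\eta_0\ne0$, and after exchanging the
orbits we may assume $\eta_0=1$. The $T_j$ are positive and distinct,
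so induction gives $\eta_k=1$ and $j_k\equiv j_0+k$ for $k<2L$.

Choose $k_0<L$ with $j_{k_0}=0$. From time $k_0$ the two orbits
receive the inputs $u_{j,1}$ and $u_{j,-1}$, for $j=0,\ldots,L-1$. So
there are $\xi,\zeta\in\R^d$ such that, for $0\le j<L$,
\[\frac{x(k_0+j)+x'(k_0+j)}2=\bar x(j)+A^j\xi,\qquad
z(k_0+j)=\Delta_j+A^j\zeta.\]
Let $a$ be given by Lemma \ref{Lem signs} for this $\zeta$. For
$aN\le j<(a+1)N$, every coordinate of
$Cz(k_0+j)=\theta\omega(j)+CA^j\zeta$ has modulus at least $\theta$.
If two numbers in the same cell are at least $\theta$ apart, their
midpoint is at distance at least $\theta/2$ from $\Z$. Therefore
\[\big\|\big(CA^j\xi-w(j)\big)_i\big\|\ge\theta/2\qquad
\text{for }aN\le j<(a+1)N,\ 1\le i\le p.\]
This contradicts (\ref{eq obstacle}) for the vector $A^{aN}\xi$. Thus
the system is ULI in $n$ steps, with waiting time $0$. $\diamondsuit$

\subsection*{Proof of Theorem \ref{Th avoid}}

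The letters used in the previous proof are now free. Put
\[\tau_0=\frac h{16s^2},\qquad L=L_0+\log\frac1{\tau_0},\qquad
\sigma=e^{-4L},\]
where $L_0\ge12$ is an absolute constant, fixed at the end. The
constants $K_1,K_2$ below are absolute and do not depend on $L_0$.

Keep only the roots with $\log|\alpha_j|\ge h/(2s)$, and call their
reciprocals $\lambda_1,\ldots,\lambda_{s'}$. This family is invariant
under conjugation, and $\sum_j\log(1/|\lambda_j|)\ge h/2$. Define
\[G(z)=\prod_{j=1}^{s'}(1-\lambda_jz)=\sum_{i=0}^{s'}g_iz^i,\qquad
\Theta(z)=\prod_{j=1}^{s'}\frac{z-\lambda_j}{1-\bar\lambda_jz}
=\sum_{i\ge0}b_iz^i.\]
The coefficients $g_i,b_i$ are real, $G$ divides $F$, and $G\Theta$ is
a polynomial of degree $s'$. We have $|\Theta|=1$ on the unit circle
and $0<|b_0|\le e^{-h/2}$.

Since $1-|\lambda_j|\ge h/(4s)$, on the closed unit disc
\begin{equation}\label{eq derivative}
|\Theta'|\le\sum_j\frac2{1-|\lambda_j|}\le\frac1{2\tau_0}.
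\end{equation}
Parseval's identity for $\Theta'$ and the Cauchy--Schwarz inequality
give
\begin{equation}\label{eq l1}
\sum_{i\ge0}|b_i|\le1+\frac\pi{\sqrt6}\cdot\frac1{2\tau_0}\le e^L.
\end{equation}
We write $(b*X)_k=\sum_{i\ge0}b_iX_{k-i}$. The plan is to find a
sequence $X$ which avoids $w$ and for which $b*X$ is very small. Such
a sequence will be close to a solution of $G$.

If $\Theta(\zeta)$ is small, $b$ nearly annihilates the sequence
$\zeta^{-k}$. The next lemma finds many such $\zeta$ with almost the
same modulus. We use the sublevel set
\[E=\{|\zeta|<1:\ |\Theta(\zeta)|\le\sigma\}\]
instead of the zeros of $\Theta$, because the zeros may be clustered.

\begin{Lemma}\label{Lem points}
There are $\tau\ge\tau_0$ and points $\zeta_1,\ldots,\zeta_N\in E$,
with
\[\tau\le\log(1/|\zeta_j|)\le\tau(1+1/L),\]
such that one of the following holds:
\begin{itemize}
\item[(a)] $N=1$ and $\tau\ge1$;
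\item[(b)] $\tau\le1$, $N\tau\ge h/(48L^3)$, and the arguments of the
$\zeta_j$ are at least $\tau/3$ apart on the circle.
\end{itemize}
\end{Lemma}

\emph{Proof:} By (\ref{eq derivative}) and $\sigma\le1/2$, every
$\zeta\in E$ has $1-|\zeta|\ge\tau_0$. So $E$ is compact. If $E$
contains a point with $0<|\zeta|\le e^{-1}$, we have (a). Assume that
it does not. Then $0\notin E$, since by the open mapping theorem $E$
has no isolated points.

Choose a maximal set $Z\subset E$ whose distinct points satisfy
$|\zeta-\zeta'|\ge\frac12|1-\bar\zeta\zeta'|$. It is finite. By
maximality, the Blaschke product
\[\Theta_Z(z)=\prod_{\zeta\in Z}\frac{z-\zeta}{1-\bar\zeta z}\]
has modulus at most $1/2$ on $E$. The function
$6L\log|\Theta_Z|-\log|\Theta|$ is subharmonic in the open disc minus
$E$. It vanishes on the unit circle. On $\partial E$, where
$|\Theta|=\sigma$, it is at most $-6L\log2+4L<0$. The maximum
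principle, at the origin, gives
\[\sum_{\zeta\in Z}\log\frac1{|\zeta|}\ \ge\
\frac1{6L}\log\frac1{|b_0|}\ \ge\ \frac h{12L}.\]

The terms of this sum lie in $[\tau_0,1]\subset[e^{-L},1]$. Cover
$[\tau_0,1]$ by at most $2L^2$ intervals $[\tau,\tau(1+1/L)]$ with
$\tau_0\le\tau\le1$. The terms in one of them add up to at least
$h/(24L^3)$. Let $\zeta_1,\ldots,\zeta_N$ be the corresponding points.
Then $2N\tau\ge h/(24L^3)$. Two of these points are at distance at
least $(1-e^{-2\tau})/2\ge0.43\,\tau$, while their moduli differ by at
most $\tau/12$. So their arguments differ by at least $\tau/3$.
$\diamondsuit$\\

With this $\tau$, put
\[r=e^{-\tau(1-1/L)},\qquad J=\lfloor4L/\tau\rfloor.\]
Since $r^2\le e^{-\tau}$ and $\tau\ge\tau_0$,
\begin{equation}\label{eq r}
1-r^2\ge\tau_0/2\ge e^{-L},\qquad
\sum_{i>J}r^{2i}\le e^{-4L}e^{L}=e^{-3L}.
\end{equation}

\begin{Lemma}\label{Lem test}
There is a real sequence $(Y_i)_{i\in\Z}$ such that $Y_0=1$,
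$(b*Y)_i=0$ for $i>J$, and
\[\sum_{i\le J}r^{2i}\Big(Y_i^2+\sigma^{-2}(b*Y)_i^2\Big)\ \le\ Q,
\qquad\text{where }Q=\frac{K_2L^4}h\ge1.\]
\end{Lemma}

\emph{Proof:} For $i\le J$ put
$Y_i=N^{-1}\operatorname{Re}\sum_j\zeta_j^{-i}$. For $i>J$ define
$Y_i$ recursively by $(b*Y)_i=0$, which is possible since $b_0\ne0$.
For $i\le J$,
\[(b*Y)_i=N^{-1}\operatorname{Re}\sum_j\Theta(\zeta_j)\zeta_j^{-i}.\]
Put $v_j=\zeta_j/r$, so that
$\tau/L\le\log(1/|v_j|)\le2\tau/L$. Both $r^iY_i$ and
$r^i\sigma^{-1}(b*Y)_i$ have the form
$N^{-1}\operatorname{Re}\sum_j\beta_jv_j^{-i}$ with $|\beta_j|\le1$.
Summing geometric series,
\[\sum_{i\le J}\Big|\sum_j\beta_jv_j^{-i}\Big|^2
=\sum_{j,l}\beta_j\bar\beta_l\,
\frac{(v_j\bar v_l)^{-J}}{1-v_j\bar v_l}
\le e^{16}\sum_{j,l}\frac1{|1-v_j\bar v_l|}.\]

A diagonal term of the last sum is at most $1+L/(2\tau)$. Other terms
occur only in case (b). There we use
$|1-\rho e^{i\varphi}|\ge|\varphi|/\pi$, valid for $0\le\rho\le1$ and
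$|\varphi|\le\pi$. By the separation of the arguments, for fixed $j$
the terms with $l\ne j$ add up to at most
\[2\sum_{1\le i\le3\pi/\tau}\frac{3\pi}{i\tau}
\le\frac{6\pi}\tau\Big(1+\log\frac{3\pi}\tau\Big)
\le\frac{12\pi L}\tau.\]
Thus the sum in the statement is at most $K_1(1+L/\tau)/N$. This is at
most $2K_1L$ in case (a), and at most $96K_1L^4/h$ in case (b).
$\diamondsuit$\\

\emph{A discounted minimization.} Let
$V(x)=\operatorname{dist}(x,\frac12+\Z)^2$. Then $0\le V\le1/4$, and
\begin{equation}\label{eq V}
\tfrac12\big(V(x+a)+V(x-a)\big)-V(x)\le a^2,
\end{equation}
because $V$ is a minimum of translates of $x^2$. For $|x|\le1$ we have
$V(x)=\frac14-|x|+x^2$. By periodicity, for $0\le\gamma\le1/2$ and all
$x$,
\begin{equation}\label{eq kink}
\tfrac12\big(V(x+\gamma)+V(x-\gamma)\big)-V(x)
=\gamma^2-\max\{\gamma-\|x\|,0\}.
\end{equation}

Fix $n>s'$. Let $\mathcal H$ be the Hilbert space of real sequences
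$(X_k)_{k<n}$ with $\sum_{k<n}r^{2k}X_k^2<\infty$. Convolution with
$b$ is bounded on $\mathcal H$, by (\ref{eq l1}). Define
\[\Phi(X)=\sum_{k<0}r^{2k}X_k^2+\sum_{k=0}^{n-1}r^{2k}V(X_k-w_k)
+\sigma^{-2}\sum_{k<n}r^{2k}(b*X)_k^2.\]
We have $\Phi(0)\le e^L$. On the set $\{\Phi\le e^L\}$ the first sum
is bounded, and so is each $(b*X)_k$. Since $b_0\ne0$, it follows
successively that $X_0,X_1,\ldots,X_{n-1}$ are bounded. The bound for
each $X_k$ does not depend on $n$. The first and third sums are convex
and continuous, and the second is a continuous function of finitely
many coordinates. So $\Phi$ is weakly lower semicontinuous and attains
its minimum. Let $X$ be a minimizer, and put $t=b*X$.

\begin{Lemma}\label{Lem minimizer}
For $0\le m<n$,
\[|t_m|\le e^{-3L},\qquad\|X_m-w_m\|\ge\frac1{4Q}-e^{-3L}.\]
\end{Lemma}

\emph{Proof:} Let $X'$ agree with $X$ for $k<m$, and satisfy
$(b*X')_k=0$ for $m\le k<n$. The terms of $\Phi$ with $k<m$ are the
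same for $X$ and $X'$. From $\Phi(X)\le\Phi(X')$ and (\ref{eq r}) we
get
\[\sigma^{-2}r^{2m}t_m^2\le\frac14\sum_{k\ge m}r^{2k}\le r^{2m}e^L.\]
This proves the first estimate.

For the second, put $\gamma=1/(2Q)$ and $W_k=\gamma Y_{k-m}$ for
$k<n$. Then $W\in\mathcal H$, and by minimality
\[0\le\tfrac12\big(\Phi(X+W)+\Phi(X-W)\big)-\Phi(X).\]
We bound the right side term by term. By (\ref{eq V}), an index
$k\le m+J$ contributes at most
$r^{2k}\big(W_k^2+\sigma^{-2}(b*W)_k^2\big)$. At $k=m$ we have
$W_m=\gamma$, and (\ref{eq kink}) lowers this bound by at least
$r^{2m}(\gamma-\|X_m-w_m\|)$. An index $k>m+J$ has $(b*W)_k=0$, so it
contributes at most $r^{2k}/4$, however large $W_k$ is. Divide by
$r^{2m}$, and use Lemma \ref{Lem test} and (\ref{eq r}):
\[0\le Q\gamma^2-\gamma+\|X_m-w_m\|+e^{-3L}.\]
Finally, $\gamma-Q\gamma^2=1/(4Q)$. $\diamondsuit$\\

\emph{Correction to an exact solution.} Extend $X$ by zero for
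$k\ge n$. Since $r^{2k}\ge1$ for $k<0$, we have $X\in\ell^2(\Z)$, and
$t=b*X$ is now defined on all of $\Z$. Convolution with $b$ is an
isometry of $\ell^2(\Z)$, because $|\Theta|=1$ on the unit circle.
Hence $X_j=\sum_{k\ge j}b_{k-j}t_k$. For $0\le j<n$ define
\[y_j=X_j-\sum_{k=j}^{n-1}b_{k-j}t_k=\sum_{k\ge n}b_{k-j}t_k.\]
As $G\Theta$ is a polynomial of degree $s'$, we have
$\sum_ig_ib_{l-i}=0$ for $l>s'$. The second expression for $y_j$
therefore gives
\[\sum_{i=0}^{s'}g_iy_{j+i}=0\qquad\text{for }0\le j<n-s'.\]
The first expression, with (\ref{eq l1}) and Lemma
\ref{Lem minimizer}, gives $|y_j-X_j|\le e^{-2L}$. Thus
\[\|y_j-w_j\|\ge\frac h{4K_2L^4}-2e^{-2L},\qquad0\le j<n.\]
Since $h\ge e^{-L}$, we can fix $L_0$ so large that the right side is
at least $h/(8K_2L^4)$, for all $s$ and $h$.

The values $y_0,\ldots,y_{s'-1}$ are bounded independently of $n$. Let
$n\to\infty$ along a subsequence on which they converge. We obtain a
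solution of $G$, hence of $F$, which satisfies the same lower bound
for all $j\ge0$. Since $L=L_0+\log(16s^2/h)$ is at most an absolute
multiple of $\log(2s/h)$, the theorem is proved. $\diamondsuit$

\section{Notations}

The symbols used in more than one section are the following.

\begin{itemize}
\item $\|t\|$ is the distance from $t$ to $\Z$, and $\T=\R/\Z$
(section 3);

\item $C$ is the projection on the first $p$ coordinates, and
$\mathcal U$ is the input alphabet (equation (\ref{system}));

\item ULI and ULDI at rate $\delta$ are introduced in Definitions
\ref{Def ULI} and \ref{Def ULDI};

\item $M(P)$ is the Mahler measure of $P$, and $\mathcal X_N(P)$ is
the group of its solutions modulo one of length $N$ (section 4);

\item $\kappa(A)$ is the clearance (Definition \ref{Def kappa});

\item $s$ is the number of roots outside the closed unit disc, and
$h\le1$ is a lower bound for the sum of the logarithms of their moduli
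(Theorem \ref{Th avoid});

\item $D$ and $a_D$ are the degree and the leading coefficient of the
minimal integer polynomial of $A$ (section 6).
\end{itemize}

\end{document}
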